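\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\spn}{span}
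\DeclareMathOperator{\op}{op}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[A four moment theorem for gradient descent]{A four moment theorem for nonconvex gradient descent over polynomial time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual proofs of universality for nonconvex gradient descent propagate a small error through the iteration. Unless the dynamics is known to be stable, they stop after about $\log n$ steps, where $n$ is the dimension.

This paper removes the stability requirement for plain gradient descent, run in exact arithmetic and without injected noise. Suppose the design has i.i.d.\ entries with a smooth density whose first four moments are Gaussian, the sample size is at most $n^{1+o(1)}$, and the signal and the initialization are delocalized. We prove that the joint law of all fitted values and all overlaps during the first $n^{1/12-\delta}$ iterations is asymptotically the same, in total variation, as under the Gaussian design. The loss, the link and the step sizes are arbitrary. The iteration may converge, diverge or be chaotic, and its residuals may concentrate on a few samples. The third and fourth moment conditions are both necessary. With $r\geq 7$ matching moments the horizon becomes $n^{1-6/r-\delta}$. With only two, the decomposition behind dynamical mean-field theory, a Gaussian field plus an Onsager memory term, holds for $n^{1/7-\delta}$ iterations.

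These results follow from one relative entropy bound for arbitrary adaptive products with the Gram matrix of the design. The bound also covers momentum methods, mini-batch methods and the training of multi-layer neural networks.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $X\in\R^{m\times n}$ be a design matrix with rows $X_i$, and let the responses be
\begin{align}\label{def:model}
Y_i=\mathcal{F}\big(\iprod{X_i}{\mu_\ast},\xi_i\big),\quad i\in[m],
\end{align}
for a signal $\mu_\ast\in\R^n$, errors $\xi_i$ and a model function $\mathcal{F}$. Gradient descent on the empirical risk of a loss $\mathsf{L}$, started at $\mu^{(0)}$, is the iteration
\begin{align}\label{def:gd}
\mu^{(t)}=\mu^{(t-1)}-\frac{\eta_{t-1}}{m}\,X^\top u_t,\qquad u_t\equiv\partial_1\mathsf{L}\big(X\mu^{(t-1)},Y\big)\in\R^m.
\end{align}
We call $u_t$ the residual vector.

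Most precise results on (\ref{def:gd}) for nonconvex losses assume a Gaussian design. They are expected to be \emph{universal}, that is, to hold for other designs with independent entries. This has been proved for a fixed or slowly growing number of iterations \cite{CCM21,Han25a}. Many phenomena of interest take longer. For example, escape from a random initialization needs a large multiple of $\log n$ steps \cite{CCFM19,KJWSM26}.

Han \cite{Han25b} obtained long-time universality when the aspect ratio $\phi=m/n$ diverges. For general Lipschitz problems his estimates cover a small multiple of $\log n$ iterations. Longer horizons require that the population dynamics eventually contracts and does not amplify errors too much beforehand. In randomly initialized phase retrieval this leads to the condition $\phi\gg n$. He raises two open problems: to establish mean-field theory for gradient descent over long times, and to combine long-time validity with universality for broader classes of algorithms.

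The obstacle is the same in all these works. Changing the law of the design creates a polynomially small error at each step, and a nonconvex iteration can multiply that error by a constant at every later step.

\begin{question}\label{ques}
Is the trajectory of (\ref{def:gd}) universal for polynomially many iterations, for a general nonconvex loss and in the regime $\phi\asymp 1$, when nothing is known about its stability?
\end{question}

We answer Question \ref{ques} affirmatively for designs with smooth entries, and determine how many moments have to match.

\subsection{Universality without stability}
Collect the fitted values and the overlaps of the first $T$ iterates in
\begin{align}\label{def:summary}
\sS_T(X)\equiv\Big(X\mu_\ast,\ \big(X\mu^{(t)}\big)_{t\leq T},\ \big(\iprod{\mu^{(t)}}{\mu_\ast}\big)_{t\leq T},\ \big(\iprod{\mu^{(t)}}{\mu^{(s)}}\big)_{s,t\leq T}\Big).
\end{align}
This object determines every residual, the training loss, the estimation error, and all hitting times defined through them. Let $\sZ$ be a standard Gaussian design. Suppose that the entries of $X$ have a smooth density, that $\phi\leq n^{o(1)}$, and that $\mu_\ast,\mu^{(0)}$ span a delocalized subspace. Theorem \ref{thm:gd} shows that if the first four moments of the entries are Gaussian, then
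\begin{align}\label{eq:intro}
\TV\big(\sS_T(X),\sS_T(\sZ)\big)\to 0\qquad\text{for }T\leq n^{1/12-\delta}.
\end{align}
The convergence is uniform over all measurable $\partial_1\mathsf{L}$ and $\mathcal{F}$, all errors and all step sizes. Three further results complement (\ref{eq:intro}).
\begin{itemize}
\item If the third or the fourth moment is not Gaussian, (\ref{eq:intro}) fails for one step of least squares (Proposition \ref{prop:nec}).
\item If $r\geq7$ moments are Gaussian, (\ref{eq:intro}) holds for $T\leq n^{1-6/r-\delta}$.
\item With two moments, the trajectory satisfies the finite-sample mean-field equations for $T\leq n^{1/7-\delta}$, with vanishing error (Theorem \ref{thm:mf}).
\end{itemize}

The proof compares laws and never compares two trajectories. Gradient descent accesses $X$ through $X\mu_\ast$, $X\mu^{(0)}$ and the products $XX^\top u_t$. We bound the relative entropy of each new product given the earlier ones. These entropies add up over time, whatever the sensitivity of the iteration.

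A product is nearly Gaussian if it reveals little about each single entry of $X$. The main difficulty is that this cannot be guaranteed for a noiseless algorithm. What matters is the span of the residuals, which can contain localized vectors even when every $u_t$ is flat. If $e_i$ lies in this span, then the row $X_i$ is a linear combination of the iterates. We deal with this in three steps.
\begin{enumerate}
\item We reveal a row just before its leverage becomes large. We hold back half of its Gaussian component, so that revealing one row cannot set off a cascade of others.
\item For a revealed row, the only quantity not covered by the flat estimate is one norm. An exact identity for the Mehler kernel writes the score of this norm as a sum of one-entry Stein discrepancies. This is where the fourth moment is indispensable.
\item The same entropy estimate shows that the iterates stay delocalized in $\R^n$, so this need not be assumed.
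\end{enumerate}

Our results do not contain those of \cite{Han25b}. We need a smooth density or a polynomially small Gaussian component, which excludes the Rademacher design. Remark \ref{rem:assump} shows that some such condition is necessary at this level of generality. We also need $\phi\leq n^c$, and we do not expect the exponents $1/12$ and $1/7$ to be optimal.

\subsection{Further related literature}

\subsubsection{Universality of iterative algorithms}
Universality of message passing and other first-order methods over short horizons is proved in \cite{BLM15,CL21,WZF24,LWF25,GJKP26}, among others. Polynomial horizons have been reached for iterations that are linear up to scalar coefficients, such as power iteration \cite{JP24} and Langevin dynamics in the spiked Wigner model \cite{CGS26}. Paquette and Trogdon \cite{PT20} prove a four moment theorem for the conjugate gradient and MINRES algorithms. The term itself comes from Tao and Vu \cite{TV11}.

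Closest to our method is the work of Dembo, Lubetzky and Zeitouni \cite{DLZ21}. They bound the likelihood ratio between two disorder laws for asymmetric Langevin dynamics on a fixed time interval, using the driving noise. See \cite{AH26} for quantitative results on that model. For Gaussian matrices, long-horizon decompositions of message passing iterates are developed in \cite{LW22}, and randomly initialized message passing for phase retrieval is analyzed in \cite{CSX26}.

\subsubsection{Origins of the techniques}
Adaptive Gaussian conditioning is due to Bolthausen \cite{Bol14} and Bayati and Montanari \cite{BM11}. Its form for Wishart matrices appears in \cite{BHSW20}. Bounding entropy by a projected score is the approach of the entropic central limit theorem \cite{JB04}; Bubeck and Ganguly \cite{BG18} apply entropic methods to Wishart matrices. Our posterior has the form familiar from stochastic localization \cite{EM22}, and the martingale step in Proposition \ref{prop:ord} follows the idea of Lehec's proof of the log-Sobolev inequality \cite{Leh13}. The reverse heat flow in Lemma \ref{lem:heat} is from \cite{EPRSY10}. Removal of high-leverage points, and the cascade it can cause, is studied in \cite{DV04}.

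\subsection{Organization}
Section \ref{sec:abs} states the entropy bound. Section \ref{sec:gd} applies it to gradient descent, and Section \ref{sec:mf} to mean-field theory. Sections \ref{sec:pf} and \ref{sec:pf2} contain the proofs. The appendix lists the standard facts we use and proves two elementary lemmas.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $[k:n]=\{k,\dots,n\}$. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and $\norm{\cdot}_{\op}$ is the operator norm. Coordinate vectors are $e_i$. The orthogonal projection onto a subspace $\cU$ is $\proj_{\cU}$, and $\proj_\cU^\perp=I-\proj_\cU$. Total variation distance and relative entropy are $\TV$ and $\KL$. A law \emph{matches $r$ moments} if its moments of orders $1,\dots,r$ are those of $\mathcal{N}(0,1)$. Unless stated otherwise, constants $C$ depend only on $r$. The vectors $\mu_\ast,\mu^{(0)},\xi$ are deterministic; if they are random and independent of $X$, we condition on them.

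\section{Main abstract results}\label{sec:abs}

\subsection{Definitions and assumptions}

\begin{definition}
Let $V_0$ be a deterministic matrix with $n$ rows and orthonormal columns. A \emph{Gram procedure with $T$ queries} first observes $XV_0$. For $t\in[T]$, it then chooses $u_t\in\R^m$ as a measurable function of its earlier observations, and observes $XX^\top u_t$. Its \emph{transcript} is
\begin{align*}
\sT(X)\equiv\big(XV_0,\ XX^\top u_1,\dots,XX^\top u_T\big).
\end{align*}
\end{definition}

The answers are exact, and there is no restriction on the queries. Randomized procedures are covered by conditioning on their seed.

\begin{assumption}\label{assump}
Let $r\geq2$ and $T\in[n]$ be integers, and let $\Lambda\geq 2\vee\log n$.
\begin{enumerate}
\item[(A1)] $X=\sqrt{1-\sigma^2}\,W+\sigma G$ with $\sigma^2\in[1/\Lambda,1/2]$. Here $G$ is standard Gaussian and independent of $W$. The entries of $W$ are independent, match $r$ moments, and satisfy $\E\exp(\abs{W_{ij}}/\Lambda)\leq2$.
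\item[(A2)] $m\leq\Lambda n$.
\item[(A3)] $V_0$ has at most $T$ columns, and $\max_{j\in[n]}\norm{V_0^\top e_j}^2\leq\Lambda T/n$.
\end{enumerate}
\end{assumption}

The parameter $\Lambda$ may be a small power of $n$. Thus (A1) includes polynomially small Gaussian perturbations of discrete designs. By Lemma \ref{lem:heat} it also includes smooth densities, up to a negligible error.

\subsection{Abstract results}
Define
\begin{align}\label{def:par}
\epsilon\equiv\Big(\frac Tn\Big)^{\frac{r-1}{2r-1}},\quad
\cB\equiv n^2\Big(\frac Tn\Big)^{\frac{r^2}{2r-1}},\quad
\cD\equiv\begin{cases}T\cB,& r=2,\\ T\cB+\cB^{1/2},& r=4,\\ (T+\epsilon^{-1})\cB,&\text{otherwise.}\end{cases}
\end{align}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump}, for every Gram procedure with $T$ queries there is a law $\widetilde{P}$ such that
\begin{align*}
\TV\big(\Law\sT(X),\widetilde P\big)\leq\Lambda^C(\cB/n)^{1/2},\qquad \KL\big(\widetilde P\,\big\|\,\Law\sT(\sZ)\big)\leq\Lambda^C\cD.
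\end{align*}
Moreover, with probability at least $1-\Lambda^C(\cB/n)^{1/2}$,
\begin{align}\label{eq:deloc}
\norm{v}_\infty\leq\Lambda^C(\cB/n)^{\frac1{2r}}\norm{v}\quad\text{for all }v\in\spn(V_0,X^\top u_1,\dots,X^\top u_T).
\end{align}
\end{theorem}

The proof is in Section \ref{sec:pf}. The following corollary makes the bounds explicit.

\begin{corollary}\label{cor:main}
Under Assumption \ref{assump}, the following hold.
\begin{enumerate}
\item If $r=4$, then $\TV(\sT(X),\sT(\sZ))\leq\Lambda^C(T^{12}/n)^{1/14}$.
\item If $r\geq7$, then $\TV(\sT(X),\sT(\sZ))\leq\Lambda^Cn^{3/2}(T/n)^{r/4}$.
\item If $r=2$ and $\Delta\equiv(T^7/n)^{1/6}$, the two bounds of Theorem \ref{thm:main} are at most $\Lambda^C\Delta$ and $\Lambda^Cn\Delta^2$. In particular, if $\Prob(\sT(\sZ)\in E)\leq e^{-n\Delta}$, then $\Prob(\sT(X)\in E)\leq\Lambda^C\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $r=4$ we may assume $T^{12}\leq n$. Then $\cB=(T^8/n)^{2/7}$ and $\cD\leq2(T^{12}/n)^{1/7}$. For $r\geq7$ we have $\cD\leq2n\cB\leq 2n^3(T/n)^{r/2}$. Since $\cB/n\leq\cD$, Pinsker's inequality gives (1) and (2). For $r=2$ we have $\cB/n=(T^4/n)^{1/3}$ and $\cD=n\Delta^2\geq1$. The last claim follows from the inequality $P(E)\log(1/Q(E))\leq\KL(P\|Q)+\log2$.
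\end{proof}

\section{Applications to gradient descent}\label{sec:gd}

\subsection{The four moment theorem}
Call a density $\mathfrak{f}$ on $\R$ \emph{regular} if it is positive and smooth, and if there are constants $C_0,C_1,\dots$ such that
\begin{align*}
\int e^{\abs{x}/C_0}\mathfrak{f}(x)\,dx<\infty,\qquad\abs{\mathfrak{f}^{(l)}(x)}\leq C_l(1+\abs{x})^{C_l}\,\mathfrak{f}(x)\quad\text{for all }l\geq1.
\end{align*}

\begin{theorem}\label{thm:gd}
Let the entries of $X$ be i.i.d.\ with a fixed regular density $\mathfrak f$ that matches $r$ moments. Fix $\delta>0$, and suppose that either
\begin{align*}
r=4\text{ and }T\leq n^{1/12-\delta},\qquad\text{or}\qquad r\geq7\text{ and }T\leq n^{1-6/r-\delta}.
\end{align*}
There are $c=c(r,\delta)>0$ and $n_0=n_0(r,\delta,\mathfrak f)$ with the following property. If $n\geq n_0$, $m\leq n^{1+c}$ and
\begin{align}\label{cond:flat}
\norm{v}_\infty^2\leq n^{c-1}\norm{v}^2\quad\text{for all }v\in\spn(\mu_\ast,\mu^{(0)}),
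\end{align}
then for all measurable $\partial_1\mathsf{L}$ and $\mathcal F$, all $\xi\in\R^m$ and all step sizes,
\begin{align*}
\TV\big(\sS_T(X),\sS_T(\sZ)\big)\leq n^{-c}.
\end{align*}
\end{theorem}

\begin{remark}
We comment on the scope of the theorem.
\begin{enumerate}
\item If $\norm{\mu_\ast}_\infty\leq n^{-1/2+o(1)}\norm{\mu_\ast}$ and $\mu^{(0)}$ has a uniformly random direction, then (\ref{cond:flat}) holds with probability tending to one.
\item Every statement about $\sS_T(\sZ)$ transfers to $\sS_T(X)$ with the same probability, up to $n^{-c}$. This includes limit laws for fluctuations and for escape times. It also includes the Gaussian recovery guarantees from random initialization in \cite{CCFM19}, at $m=n\operatorname{polylog}(n)$, and in \cite{KJWSM26}, at $m\asymp n$, over the first $T$ iterations.
\item By (\ref{eq:deloc}), the iterates remain delocalized. Hence the central limit theorem applies to $\iprod{x}{\mu^{(t)}}/\norm{\mu^{(t)}}$ for a fresh sample $x$.
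\item Momentum, weight decay, line search and mini-batching again give Gram procedures. So does gradient training of a neural network of any depth whose first layer is $\Theta\in\R^{n\times q}$. Indeed, the gradient in $\Theta$ is $X^\top U$, where $U\in\R^{m\times q}$ is a function of $X\Theta$, the responses and the other weights. One step uses $q$ queries, and $V_0$ spans the initial first layer and the index vectors of the model.
\end{enumerate}
\end{remark}

\subsection{Necessity of the conditions}

\begin{proposition}\label{prop:nec}
Let the entries of $X$ be i.i.d.\ with a fixed regular density of mean $0$ and variance $1$. Take $m=n$, $\mathcal F(z,\xi)=z+\xi$, $\mathsf L(x,y)=(x-y)^2/2$, $\mu^{(0)}=\mu_\ast=n^{-1/2}(1,\dots,1)$, $\xi=e_1$ and $\eta_0=1$. If $(\E X_{11}^3,\E X_{11}^4)\neq(0,3)$, then $\liminf_n\TV(\sS_1(X),\sS_1(\sZ))>0$.
\end{proposition}

So, among standardized regular densities, (\ref{eq:intro}) holds for all losses if and only if four moments match.

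\begin{remark}\label{rem:assump}
Some delocalization as in (\ref{cond:flat}) is needed, since $\mu_\ast=e_1$ places a column of $X$ in $\sS_T(X)$. Some smoothness is needed too, and not only because total variation separates discrete laws from continuous ones. Let $X$ be Rademacher with $m=n$, and let the coordinates of $\mu^{(0)}$ be rationally independent. Then $X_{i1}$ is a function of $\iprod{X_i}{\mu^{(0)}}$, so some loss has $u_1=Xe_1$. The first coordinate of $X^\top u_1$ equals $n$, while $\norm{X^\top u_1}=O(n)$ with high probability. This macroscopic localization is ruled out by (\ref{eq:deloc}) for the Gaussian design.
\end{remark}

\section{Relation to dynamical mean-field theory}\label{sec:mf}

Mean-field theory describes $X\mu^{(t)}$ as a Gaussian field plus a linear combination of the past residuals, called the Onsager term \cite{CCM21,Han25a}. We show that two moments suffice for this description over polynomial horizons.

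Let $2\leq T\leq m\wedge(n-2)$. Let $V_0=(v_{-1},v_0)$ be an orthonormal basis of a plane containing $\mu_\ast$ and $\mu^{(0)}$. Let $f_1,\dots,f_T$ be the Gram--Schmidt orthonormalization of the residuals $u_1,\dots,u_T$ in (\ref{def:gd}). If $u_t\in\spn(f_1,\dots,f_{t-1})$, we use in its place the first coordinate vector outside this span. Let $v_t$ be the normalized component of $X^\top f_t$ orthogonal to $v_{-1},\dots,v_{t-1}$, and put $f_{-1}=f_0=0$. Then
\begin{align*}
\mu^{(t)}=\sum_{s\in[-1:t]}\gamma_{t,s}v_s,\qquad\gamma_{t,s}\equiv\iprod{\mu^{(t)}}{v_s}.
\end{align*}

\begin{theorem}\label{thm:mf}
Suppose Assumption \ref{assump} holds with $r=2$, and let $\Delta=(T^7/n)^{1/6}$. On an extension of the probability space there are i.i.d.\ $\mathcal N(0,I_m)$ vectors $\mathsf g_{-1},\dots,\mathsf g_T$ such that, with probability at least $1-\Lambda^C\Delta$,
\begin{align}\label{eq:mf}
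\sum_{s\in[-1:T]}\norm{Xv_s-\mathsf g_s-\sqrt n f_s}^2\leq n\Delta.
\end{align}
On this event, simultaneously for all $t\in[T]$,
\begin{align}
\Big\lVert X\mu^{(t)}-\sum_{s\leq t}\gamma_{t,s}\mathsf g_s-\sqrt n\sum_{s\leq t}\gamma_{t,s}f_s\Big\rVert^2&\leq n\Delta\,\norm{\mu^{(t)}}^2,\label{eq:mf1}\\
\sum_{s\leq t}\Big(\gamma_{t,s}-\gamma_{t-1,s}+\frac{\eta_{t-1}}m\iprod{u_t}{\mathsf g_s+\sqrt nf_s}\Big)^2&\leq\frac{\eta_{t-1}^2\Delta}{\phi}\cdot\frac{\norm{u_t}^2}{m}.\label{eq:mf2}
\end{align}
\end{theorem}

The first sum in (\ref{eq:mf1}) is the Gaussian field. Its coefficients satisfy the covariance relation $\sum_s\gamma_{t,s}\gamma_{t',s}=\iprod{\mu^{(t)}}{\mu^{(t')}}$. The second sum is the Onsager term, and (\ref{eq:mf2}) is the recursion for the coefficients. This is the type of decomposition used for Gaussian matrices in \cite{LW22}. By Lemma \ref{lem:heat}, it holds with vanishing error for every standardized regular density when $T\leq n^{1/7-\delta}$.

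The coefficients $\gamma_{t,s}$ are random, and we do not claim that they stay near a deterministic sequence. That is false without stability: in randomly initialized phase retrieval the deterministic recursion keeps zero overlap forever, while the algorithm finds the signal.

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf}

\subsection{Reductions}
Put $h\equiv T/\epsilon$. From (\ref{def:par}),
\begin{align}\label{eq:par}
\cB=n^2(h/n)^r=nh\epsilon^r\geq n^{2-r},\qquad h\geq T,\qquad n^{-1/2}\leq\epsilon\leq(\cB/n)^{1/r}.
\end{align}
We write $x\prec y$, or $x=O_\prec(y)$, for $\abs{x}\leq\Lambda^Cy$. We may assume that
\begin{align}\label{eq:small}
\cB/n\leq\Lambda^{-C_\ast},
\end{align}
where $C_\ast=C_\ast(r)$ is chosen after all other constants. Otherwise the theorem holds trivially with $\widetilde P=\Law\sT(\sZ)$. By (\ref{eq:par}) and (\ref{eq:small}), the numbers $1/n$, $\epsilon$ and $h/n$ are smaller than any prescribed power of $1/\Lambda$.

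Let $K=C\Lambda^2$ with $C$ large. Restrict the law of each $W_{ij}$ to $[-K,K]$ and apply Lemma \ref{lem:repair}. This changes the law of $X$ by at most $n^{-r}$ in total variation. So we may assume that $\abs{W_{ij}}\leq K$ and that $r$ moments still match. Let $\kappa_{ij}$ be the $(r+1)$-th moment of $W_{ij}$ minus the Gaussian one; then $\kappa_{ij}\prec1$.

Next we split the Gaussian component into two halves. Set
\begin{align*}
\beta^2=\frac{\sigma^2}2,\quad\alpha^2=1-\beta^2,\quad b^2=\frac{\sigma^2}{2-\sigma^2},\quad a^2=1-b^2,\quad J=(\alpha I_m,\ \beta I_m).
\end{align*}
Append $m$ independent standard Gaussian rows to $W$. From now on $G$ is an independent standard Gaussian $2m\times n$ matrix, and
\begin{align*}
A\equiv aW+bG\in\R^{2m\times n}.
\end{align*}
Since $\alpha^2a^2=1-\sigma^2$, we may take $X=JA$. Note that $b^{-1},\beta^{-1}\prec1$. We call the rows in $[m]$ \emph{upper} and the others \emph{lower}. Entries are indexed by $\omega=(i,j)$.

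\subsection{An exploration of the design}
We maintain subspaces $\cU\subset\R^{2m}$ and $\cV\subset\R^n$, both initially $\{0\}$, with leverages
\begin{align*}
\lambda_i\equiv\norm{\proj_\cU e_i}^2,\qquad\lambda_j'\equiv\norm{\proj_\cV e_j}^2.
\end{align*}
Each step reveals $\Pi A$ for an orthogonal projection $\Pi$ on the space $\R^{2m\times n}$, and records part of what it reveals.
\begin{itemize}
\item A \emph{right step} along a unit vector $v\perp\cV$ reveals $\Pi A=\proj_\cU^\perp Avv^\top$. It records $z=\proj_\cU^\perp Av$ and adds $v$ to $\cV$.
\item A \emph{left step} along a unit vector $u\perp\cU$ reveals $\Pi A=uu^\top A\proj_\cV^\perp=uw^\top$, where $w=\proj_\cV^\perp A^\top u$. It records only $R=\norm{w}$ and adds $u$ to $\cU$.
\end{itemize}
To \emph{insert} $x\in\R^{2m}$ means the following. If $x\in\cU$, do nothing. Otherwise make a left step along $\proj_\cU^\perp x/\norm{\proj_\cU^\perp x}$ and then a right step along $w/R$. Here $R>0$ almost surely.

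The exploration begins with right steps along the columns of $V_0$. Then, for $t=1,\dots,T$:
\begin{enumerate}
\item Compute $u_t$ and $\pi_i(t)\equiv\norm{\proj_{\spn(u_1,\dots,u_t)}e_i}^2$ for $i\in[m]$.
\item In increasing order of $i$, insert $e_i\in\R^{2m}$ for every $i\in[m]$ with $\pi_i(t)>\epsilon$ that has not been inserted before. We say that the left step of this insertion \emph{exposes} row $i$.
\item Insert $J^\top u_t$.
\end{enumerate}
Steps that do not expose a row are called \emph{ordinary}. The exploration \emph{halts}, just before a right step, if that step would violate
\begin{align}\label{eq:halt}
\sum_{j\in[n]}(\lambda_j')^r\leq\Lambda^{C_0}\cB/n.
\end{align}
The constant $C_0=C_0(r)$ is fixed in Proposition \ref{prop:halt}.

Since $\pi_i(t)$ increases in $t$ and $\sum_i\pi_i(t)\leq T$, at most $h$ rows are exposed. Hence $\dim\cV\leq3h\leq n/4$, and there are at most $k_\ast=\lceil5h\rceil$ steps. We pad to $k_\ast$ steps with $\Pi=0$.

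Let $\Pi_k$ be the projection of step $k$, and let $\sF_k=\sigma(\Pi_1A,\dots,\Pi_kA)$. Then $\Pi_k$ is $\sF_{k-1}$-measurable, and the $\Pi_k$ have orthogonal ranges. Put $Q_k=\Pi_1+\dots+\Pi_k$. With the subspaces after step $k$, we have $(I-Q_k)B=\proj_\cU^\perp B\proj_\cV^\perp$ for every matrix $B$. So the diagonal entries of $Q_k$ are
\begin{align}\label{eq:p}
p_{k,ij}=1-(1-\lambda_i)(1-\lambda_j')\in\big[\lambda_i\vee\lambda_j',\ \lambda_i+\lambda_j'\big].
\end{align}
For an upper row $i$, let $\tau_i=k$ if step $k+1$ exposes it, and $\tau_i=k_\ast$ if it is never exposed. This is a stopping time. Put $\bar p_{ij}\equiv p_{\tau_i,ij}$.

\begin{lemma}\label{lem:lev}
An upper row that has not yet been exposed has $\lambda_i\leq\epsilon/\beta^2\leq1/2$. Over the entries of the upper rows,
\begin{align*}
\max_\omega\bar p_\omega\prec(\cB/n)^{1/r},\qquad\sum_\omega(\bar p_\omega+1/n)^r\prec\cB.
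\end{align*}
\end{lemma}

\begin{proof}
Suppose $t$ queries have entered $\cU$. Every $x\in\cU$ has the form $(\alpha y+y',\beta y)$, with $y\in\spn(u_1,\dots,u_t)$ and $y'$ supported on the exposed rows. For an unexposed upper row,
\begin{align*}
x_i^2=\alpha^2y_i^2\leq\pi_i(t)\norm{y}^2\leq\pi_i(t)\norm{x}^2/\beta^2.
\end{align*}
Thus $\lambda_i\leq\pi_i(t)/\beta^2$, and $\pi_i(t)\leq\epsilon$ by construction. The values of $\lambda_i$ at the times $\tau_i$ are therefore at most $\epsilon/\beta^2$, and their sum is at most $T/\beta^2$. By (\ref{eq:halt}) and (\ref{eq:p}), $\sum_\omega\bar p_\omega^{\,r}\prec nT\epsilon^{r-1}+m\cB/n$. Both claims now follow from (\ref{eq:par}) and (\ref{eq:halt}).
\end{proof}

\begin{lemma}\label{lem:record}
Apart from the decision to halt, the record up to a given step determines $\cU$, $\dim\cV$ and the type of the next step. The complete record determines $\sT(X)$.
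\end{lemma}

\begin{proof}
After each insertion, $A^\top\cU\subset\cV$. In the right step of the next insertion, $v=w/R$ is therefore orthogonal to $A^\top x$ for all $x$ in the previous $\cU$, and $u^\top Av=R$. Hence $Av=Ru+z$. In the initial right steps, $Av=z$. By induction the record determines $AV$, where the columns of $V$ are the directions of the right steps so far. It then determines $XV_0=JAV_0$. Once $J^\top u_t$ has been inserted, it determines $XX^\top u_t=J(AV)(AV)^\top J^\top u_t$, and hence $u_{t+1}$.
\end{proof}

Define the \emph{reference kernel} of a step to be $\mathcal N(0,\proj_\cU^\perp)$ for a right step, and the $\chi_d$ law with $d=n-\dim\cV$ for a left step. By Lemma \ref{lem:record} it depends only on the earlier record. If $A$ is standard Gaussian and the halting rule is ignored, then by Gaussian conditioning the record is generated by the reference kernels. The resulting transcript has the law of $\sT(\sZ)$.

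Now run the actual exploration, and if it halts, complete the record by sampling from the reference kernels. Let $\widetilde P$ be the law of the transcript computed from this record. Let $\cK_k$ be the relative entropy of the conditional law of the $k$-th recorded item, given $\sF_{k-1}$, with respect to its reference kernel. Put $\cK_k=0$ for padding steps. Data processing, the chain rule and convexity of relative entropy give
\begin{align}\label{eq:chain}
\TV\big(\Law\sT(X),\widetilde P\big)\leq\Prob(\text{halt}),\qquad\KL\big(\widetilde P\,\|\,\Law\sT(\sZ)\big)\leq\E\sum_k\cK_k.
\end{align}

\subsection{The posterior and a good event}
Let $\sG_k=\sigma(\sF_k,W)$. By Gaussian conditioning, given $\sG_k$ the matrix $(I-Q_k)G$ is standard Gaussian on the range of $I-Q_k$. Consequently, given $\sG_{k-1}$, the density of $y=\Pi_kA$ with respect to the standard Gaussian measure on the range of $\Pi_k$ is the Mehler kernel
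\begin{align}\label{eq:mehler}
\mathsf M(y,\theta)=b^{-\operatorname{rank}\Pi_k}\exp\Big(\frac{\norm{y}^2}2-\frac{\norm{y-a\theta}^2}{2b^2}\Big),\qquad\theta=\Pi_kW.
\end{align}
Multiplying these kernels and using Bayes' formula, the law of $W$ given $\sF_k$ is its prior law tilted by $e^{H_k}$, where
\begin{align*}
H_k(B)\equiv-\norm{Q_k(A-aB)}^2/(2b^2).
\end{align*}
The function $H_k$ is quadratic, its gradient takes values in the range of $Q_k$, and
\begin{align}\label{eq:gq}
\nabla H_k(W)=g_k\equiv\frac abQ_kG,\qquad-\partial_\omega^2H_k=q_{k,\omega}\equiv\frac{a^2}{b^2}p_{k,\omega}.
\end{align}
At a left step we write $\Pi_kG=u\zeta^\top$, so that $\zeta\sim\mathcal N(0,\proj_\cV^\perp)$ given $\sG_{k-1}$.

\begin{lemma}\label{lem:good}
For every fixed $D$ there is an event $\Omega$ with $\Prob(\Omega^c)\leq n^{-D}$ on which the following hold for all steps $k$, entries $\omega$ and upper rows $i$. The constants depend on $r$ and $D$ but not on $C_0$.
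\begin{enumerate}
\item[(a)] $\norm{W}_{\op}+\norm{G}_{\op}\prec\sqrt n$, and $\abs{W_\omega}+\abs{A_\omega}+\abs{\E[A_\omega|\sF_k]}\prec1$.
\item[(b)] $g_{k,\omega}\prec(p_{k,\omega}+1/n)^{1/2}$, and $\sum_j\kappa_{ij}g_{k,ij}\prec\sqrt n$.
\item[(c)] At left steps, $R\geq b\sqrt n/2$, $\ R^2-\E[R^2|\sG_{k-1}]\prec\sqrt n$, and $\norm{\E[\zeta|\sF_k]}_\infty\prec1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator norm bounds are standard \cite[Theorem 4.4.5]{Ver18}. By Jensen's inequality, conditional expectations of sub-gaussian variables are sub-gaussian. A union bound gives the rest of (a) and the last claim of (c). Given $\sG_{k-1}$, we have $R=\norm{a\Pi_kW+b\Pi_kG}$, where $\Pi_k$ has rank $d\geq3n/4$ and $\norm{\Pi_kW}\leq\norm{W}_{\op}$. So $R$ stochastically dominates $b\chi_d$, and Gaussian and chi-square tail bounds give the other claims of (c).

For (b), fix $B$ with $\norm{B}=1$. For each real $x$, the process $\exp(x\iprod{B}{Q_kG}-x^2\norm{Q_kB}^2/2)$ is a $(\sG_k)$-martingale. Apply Markov's inequality for all $x=\pm2^l$ with $0\leq l\leq\log_2n$, and choose the best $l$. With the required probability,
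\begin{align*}
\abs{\iprod{B}{Q_kG}}\leq C\log n\cdot(\norm{Q_kB}^2+1/n)^{1/2}.
\end{align*}
Take $B$ to be a coordinate matrix, or proportional to $\sum_j\kappa_{ij}e_ie_j^\top$.
\end{proof}

Every random variable whose expectation we estimate below has second moment at most $n^C$, with $C$ independent of $D$ and $C_0$. Indeed, each is built from conditional expectations of quantities bounded by polynomials in $n$, $\norm{W}$, $\norm{G}$ and $1/R$. We fix $D=D(r)$ so large that, by Cauchy--Schwarz, $\Omega^c$ contributes at most $n^{-r}$ to each of the sums below. It is then enough to argue on $\Omega$.

\subsection{Ordinary steps}
Consider the martingale
\begin{align*}
M_k\equiv\E\Big[W-\frac abG\,\Big|\,\sF_k\Big]=\E[W-g_k\,|\,\sF_k],
\end{align*}
and set
\begin{align*}
\Xi\equiv\sum_{k\text{ ordinary}}\norm{\Pi_kM_k}^2+\sum_{k\text{ exposing}}\norm{\Pi_kM_{k-1}}^2.
\end{align*}

\begin{proposition}\label{prop:ord}
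$\E\sum_{k\text{ ordinary}}\cK_k\leq\E\,\Xi\prec\cB$.
\end{proposition}

\begin{proof}
Given $\sF_{k-1}$, the density $f$ of $\Pi_kA$ with respect to the standard Gaussian measure is a mixture of the kernels (\ref{eq:mehler}). Differentiating the mixture gives
\begin{align}\label{eq:score}
\nabla\log f(\Pi_kA)=\Pi_kA-b^{-1}\E[\Pi_kG|\sF_k]=a\Pi_kM_k.
\end{align}
The second equality uses $\Pi_kA=\E[a\Pi_kW+b\Pi_kG|\sF_k]$. The recorded item is a function of $\Pi_kA$, so the log-Sobolev inequality gives $\cK_k\leq\frac12\E[\norm{\Pi_kM_k}^2|\sF_{k-1}]$. This proves the first inequality.

We have $M_{k,\omega}=\E[W_\omega-\partial_\omega H_k(W)|\sF_k]$. On the lower rows this vanishes, by Gaussian integration by parts in $W_\omega$ under the posterior. Define $\bar M$ by $\bar M_{ij}=M_{\tau_i,ij}$ on the upper rows and $\bar M_{ij}=0$ on the lower rows. By optional stopping, $\E[\bar M_{ij}|\sF_k]=M_{k\wedge\tau_i,ij}$.

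The projection $\Pi_k$ annihilates every matrix supported on rows exposed before step $k$. Therefore $\Pi_kM_k=\E[\Pi_k\bar M|\sF_k]$ at an ordinary step, and $\Pi_kM_{k-1}=\E[\Pi_k\bar M|\sF_{k-1}]$ at an exposing step. By Jensen's inequality and orthogonality,
\begin{align*}
\E\,\Xi\leq\E\sum_k\norm{\Pi_k\bar M}^2\leq\E\norm{\bar M}^2.
\end{align*}

Fix an upper entry $\omega=(i,j)$, and evaluate $g,q$ at time $\tau_i$. Let $W_{-\omega}$ denote the other entries of $W$. Given $\sF_{\tau_i}$ and $W_{-\omega}$, the law of $W_\omega$ is its prior tilted by $e^\ell$, where
\begin{align*}
\ell(x)=g_\omega(x-W_\omega)-q_\omega(x-W_\omega)^2/2.
\end{align*}
On $\Omega$, apply Lemma \ref{lem:site} with $x_0=W_\omega$, $\varphi\equiv1$ and $\delta=\Lambda^C(\bar p_\omega+1/n)^{1/2}$. The condition $K\delta\leq1$ holds by Lemma \ref{lem:lev} and (\ref{eq:small}). We obtain
\begin{align*}
\E[W_\omega-g_\omega\,|\,\sF_{\tau_i},W_{-\omega}]\prec(\bar p_\omega+1/n)^{r/2}.
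\end{align*}
Jensen's inequality and Lemma \ref{lem:lev} now give $\E\norm{\bar M}^2\prec\cB$.
\end{proof}

\subsection{Delocalization}

\begin{proposition}\label{prop:halt}
If $C_0$ is large enough, then $\Prob(\text{halt})\prec(\cB/n)^{1/2}$.
\end{proposition}

\begin{proof}
We claim that on $\Omega$ the vectors $w$ of the left steps split as $w=w'+w''$, with
\begin{align}\label{eq:split}
\norm{w'}_\infty\prec1,\qquad\sum_{\text{left steps}}\norm{w''}^2\leq\Xi.
\end{align}
At an ordinary left step, (\ref{eq:score}) reads $uw^\top=b^{-1}u\,\E[\zeta|\sF_k]^\top+a\Pi_kM_k$. We take $w'=b^{-1}\E[\zeta|\sF_k]$ and use Lemma \ref{lem:good}(c).

At the step exposing row $i$ we take $w''=\E[w|\sF_{k-1}]$. Since $\E[\Pi_kG|\sF_{k-1}]=0$, we have $u(w'')^\top=a\Pi_kM_{k-1}$. The matrix $A^\circ=A-\E[A|\sF_{k-1}]$ satisfies $A^\circ=\proj_\cU^\perp A^\circ\proj_\cV^\perp$, and $u=\proj_\cU^\perp e_i/\sqrt{1-\lambda_i}$. Hence $w'=(A^\circ)^\top e_i/\sqrt{1-\lambda_i}$, and Lemma \ref{lem:good}(a) applies. This proves (\ref{eq:split}).

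Let $\cV^+$ be spanned by the columns of $V_0$ and the vectors $w$ of all left steps made. These vectors are orthogonal. By (A3), (\ref{eq:split}) and $R\geq b\sqrt n/2$,
\begin{align*}
\norm{\proj_{\cV^+}e_j}^2\leq\frac{\Lambda T}n+\sum_{\text{left steps}}\frac{w_j^2}{R^2}\prec\frac1n\Big(h+\sum_{\text{left steps}}(w_j'')^2\Big).
\end{align*}
Therefore $\sum_j\norm{\proj_{\cV^+}e_j}^{2r}\leq\Lambda^{C_1}\big(\cB/n+(\Xi/n)^r\big)$ on $\Omega$, where $C_1$ does not depend on $C_0$. Take $C_0=C_1+1$. On $\Omega$, halting then forces $\Xi\geq n(\cB/n)^{1/r}$. By Proposition \ref{prop:ord} and Markov's inequality, this has probability $O_\prec((\cB/n)^{1-1/r})$.
\end{proof}

\subsection{Exposing steps}
An exposing step reveals a whole non-Gaussian row, so the bound used for ordinary steps is useless for it. We use instead that only $R$ is recorded.

\begin{proposition}\label{prop:exp}
$\E\sum_{k\text{ exposing}}\cK_k\prec\cD$.
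\end{proposition}

\begin{proof}
In Steps 1--3, suppose that step $k$ exposes row $i$. Write $\Pi=\Pi_k$, $d=\operatorname{rank}\Pi$, $\theta=\Pi W$ and $\rho=\norm{\theta}^2$. The quantities $\sF,H,p,g,q,\lambda,\lambda'$ are evaluated at time $k-1=\tau_i$.

\medskip\noindent(\textbf{Step 1}). We derive an identity for the score of $R$. By (\ref{eq:bessel}), the average of $\mathsf M(y,\theta)$ over the sphere $\norm{y}=R$ equals $e^{\Phi(\rho)}$, where
\begin{align}\label{eq:Phi}
\Phi(\rho)=-d\log b-\frac{a^2(R^2+\rho)}{2b^2}+\sum_{l\geq1}\log(1+c_lR^2\rho),\qquad c_l=\frac{a^2}{b^4\mathsf j_l^2}.
\end{align}
Primes on $\Phi$ denote derivatives in $\rho$. Given $\sG_{k-1}$, the density of $R$ with respect to $\chi_d$ is $e^{\Phi(\rho)}$. So the law of $W$ given $(\sF,R)$ is its prior tilted by $e^{\widetilde H}$, where $\widetilde H(B)=H(B)+\Phi(\norm{\Pi B}^2)$. Let $f$ be the density of $R$ given $\sF$ with respect to $\chi_d$. Then $(\log f)'(R)=\E[\partial_R\Phi(\rho)|\sF,R]$. The log-Sobolev inequality for the radial density $f(\norm{y})$ gives
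\begin{align*}
\cK_k\leq\tfrac12\E\big[(\log f)'(R)^2\,\big|\,\sF\big].
\end{align*}

Direct differentiation of (\ref{eq:mehler}) gives
\begin{align*}
\nabla_y\mathsf M=a(\theta-\nabla_\theta)\mathsf M,\qquad ay\,\mathsf M=(a^2\theta+b^2\nabla_\theta)\mathsf M.
\end{align*}
Hence $y\cdot\nabla_y\mathsf M=(\theta-\nabla_\theta)\cdot(a^2\theta+b^2\nabla_\theta)\mathsf M$. Averaging over the sphere yields
\begin{align*}
R\,\partial_Re^{\Phi}=(\theta-\nabla_\theta)\cdot\big(\psi(\rho)\,\theta\,e^{\Phi}\big),\qquad\psi\equiv a^2+2b^2\Phi'.
\end{align*}
The vector field $\varphi(W)=\psi(\rho)\Pi W$ is orthogonal to $\nabla H$, because $\Pi Q_{k-1}=0$. The last display can therefore be written as
\begin{align}\label{eq:stein}
R\,\partial_R\Phi(\rho)=\sum_\omega\Big[\big(W_\omega-\partial_\omega\widetilde H(W)\big)\varphi_\omega(W)-\partial_\omega\varphi_\omega(W)\Big].
\end{align}
Let $\Gamma_\omega$ be the conditional expectation of the $\omega$-th summand given $(\sF,R,W_{-\omega})$. By Jensen's inequality,
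\begin{align}\label{eq:KGamma}
\cK_k\leq\tfrac12\E\Big[R^{-2}\Big(\sum_\omega\Gamma_\omega\Big)^2\,\Big|\,\sF\Big].
\end{align}
On lower rows $\Gamma_\omega=0$ by Gaussian integration by parts. On rows exposed earlier, $\varphi_\omega\equiv0$. In the rest of the proof, $\omega=(i',j)$ ranges over the remaining upper rows, which include $i$.

\medskip\noindent(\textbf{Step 2}). We bound derivatives on $\Omega$. By (\ref{eq:bessel}), $\sum_lc_l=a^2/(2db^4)$ and $\max_lc_l\prec n^{-2}$. Also $R^2\prec n$. For $2\leq s\leq r+2$, differentiating (\ref{eq:Phi}) gives, uniformly on $[0,\infty)$,
\begin{align*}
\abs{\Phi^{(s)}}\leq(s-1)!\sum_l(c_lR^2)^s\prec n^{1-s}\leq n^{-s/2}.
\end{align*}
The variable $\Phi'(\rho)$ is a score, so it has mean zero given $\sG_{k-1}$. As a function of $R^2$ it is Lipschitz with constant $\sum_lc_l\prec1/n$. The conditional variance of $R^2$ is $4a^2b^2\rho+2b^4d\prec n$. Lemma \ref{lem:good}(c) therefore gives $\Phi'(\rho)\prec n^{-1/2}$. Combining this with the bound on $\Phi''$,
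\begin{align}\label{eq:Phider}
\Phi^{(s)}(\rho')\prec n^{-s/2}\quad\text{for }s\in[r+2]\text{ and }\rho'\geq0\text{ with }\rho'-\rho\prec\sqrt n.
\end{align}

Define
\begin{align*}
\delta_\omega^2\equiv p_\omega+\epsilon\quad\text{if }i'=i,\qquad\delta_\omega^2\equiv p_\omega+1/n\quad\text{if }i'\neq i.
\end{align*}
Recall that $u=\proj_\cU^\perp e_i/\sqrt{1-\lambda_i}$ and $\lambda_i\leq1/2$. Thus
\begin{align}\label{eq:u}
u_i^2=1-\lambda_i,\quad\sum_{i'\neq i}u_{i'}^2=\lambda_i\prec\epsilon,\quad u_{i'}^2\leq\frac{\lambda_{i'}\lambda_i}{1-\lambda_i}\leq\delta_{i'j}^2\ \ (i'\neq i).
\end{align}
Put $\vartheta=\proj_\cV^\perp W^\top u$. Then $\theta_\omega=u_{i'}\vartheta_j$ and $\Pi_{\omega\omega}=u_{i'}^2(1-\lambda_j')$. Moreover $\norm{\vartheta}\prec\sqrt n$. Since $\norm{u}_1\leq1+\sqrt{2m\lambda_i}$, we also have
\begin{align*}
\abs{\vartheta_j}\leq\abs{(W^\top u)_j}+\sqrt{\lambda_j'}\,\norm{W}_{\op}\prec\sqrt{n\epsilon}+\sqrt{n\lambda_j'}.
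\end{align*}
Use this bound and $n^{-1/2}\leq\epsilon$ on row $i$, and (\ref{eq:u}) on the other rows. In both cases,
\begin{align}\label{eq:scale}
\abs{\theta_\omega}/\sqrt n\prec\delta_\omega,\qquad\Pi_{\omega\omega}/\sqrt n\leq\delta_\omega^2.
\end{align}

Now replace $W_\omega$ by $x\in[-K,K]$, keeping $(\sF,R,W_{-\omega})$ fixed. Then $\rho$ becomes
\begin{align*}
\rho(x)=\rho+2\theta_\omega(x-W_\omega)+\Pi_{\omega\omega}(x-W_\omega)^2,
\end{align*}
the component $\varphi_\omega$ becomes $(\theta_\omega+\Pi_{\omega\omega}(x-W_\omega))\,\psi(\rho(x))$, and $\widetilde H$ changes by
\begin{align*}
\ell(x)=g_\omega(x-W_\omega)-q_\omega(x-W_\omega)^2/2+\Phi(\rho(x))-\Phi(\rho).
\end{align*}
Write $\psi_\omega(x)=\psi(\rho(x))$. The chain rule, (\ref{eq:Phider}), (\ref{eq:scale}) and Lemma \ref{lem:good}(b) give, on $[-K,K]$,
\begin{align}\label{eq:ellder}
\ell^{(s)}\prec\delta_\omega^s\ \ (s\in[r+1]),\qquad(\psi_\omega-a^2)^{(s)}\prec n^{-1/2}\delta_\omega^s\ \ (s\in[0:r+1]).
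\end{align}

\medskip\noindent(\textbf{Step 3}). We expand $\Gamma_\omega$ on $\Omega$. Put
\begin{align*}
\mathrm{err}_\omega\equiv\abs{u_{i'}}(1+\abs{\vartheta_j})\,\delta_\omega^r.
\end{align*}
By (\ref{eq:ellder}), Lemma \ref{lem:lev} and (\ref{eq:small}), Lemma \ref{lem:site} applies with $\delta=\Lambda^C\delta_\omega$. It gives
\begin{align}\label{eq:Gamma}
\Gamma_\omega=\frac{\kappa_\omega\Pi_{\omega\omega}}{(r-1)!}\,(\psi_\omega e^\ell)^{(r-1)}(W_\omega)+O_\prec(\mathrm{err}_\omega).
\end{align}
The first term is $O_\prec(u_{i'}^2\delta_\omega^{r-1})$. For $i'\neq i$, this is $O_\prec(\mathrm{err}_\omega)$ by (\ref{eq:u}). On row $i$ it is $O_\prec(\epsilon^{-1/2}\delta_\omega^r)$, which suffices when $r\notin\{2,4\}$.

For $r\in\{2,4\}$ we identify the first term on row $i$. There $\Pi_{\omega\omega}=1-p_\omega=1+O(\delta_\omega^2)$ and $n^{-1/2}\leq\delta_\omega^2$. So we may replace $\Pi_{\omega\omega}$ by $1$ and $\psi_\omega$ by $a^2$ in (\ref{eq:Gamma}). At $x=W_\omega$, by (\ref{eq:Phider}) and (\ref{eq:scale}),
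\begin{align*}
\ell'&=g_\omega+2\Phi'\theta_\omega=g_\omega+O_\prec(\abs{\theta_\omega}\delta_\omega^2),\\
\ell''&=-q_\omega+2\Phi'\Pi_{\omega\omega}+4\Phi''\theta_\omega^2=-q_\omega+2\Phi'+O_\prec\big((1+\abs{\theta_\omega})\delta_\omega^3\big),\\
\ell'''&=12\Phi''\theta_\omega\Pi_{\omega\omega}+8\Phi'''\theta_\omega^3=O_\prec(\abs{\theta_\omega}\delta_\omega^4).
\end{align*}
At this point $(e^\ell)'=\ell'$ and $(e^\ell)'''=(\ell')^3+3\ell'\ell''+\ell'''$. Define
\begin{align*}
N_{1,i}\equiv\sum_j\kappa_{ij}g_{\tau_i,ij},\qquad N_{3,i}\equiv\sum_j\kappa_{ij}\big(g_{\tau_i,ij}^3-3q_{\tau_i,ij}\,g_{\tau_i,ij}\big).
\end{align*}
We conclude that $\sum_\omega\Gamma_\omega=\mathcal Y_i+O_\prec(\sum_\omega\mathrm{err}_\omega)$, where
\begin{align}\label{eq:Y}
\mathcal Y_i=\begin{cases}a^2N_{1,i},&r=2,\\ a^2N_{3,i}/6+a^2\Phi'(\rho)N_{1,i},&r=4,\\ O_\prec\big(\epsilon^{-1/2}\sum_j\delta_{ij}^r\big),&\text{otherwise.}\end{cases}
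\end{align}

\medskip\noindent(\textbf{Step 4}). We sum over the exposing steps. Since $R^{-2}\prec1/n$ on $\Omega$, by (\ref{eq:KGamma}) it remains to bound the sums of $n^{-1}(\sum_\omega\mathrm{err}_\omega)^2$ and $n^{-1}\mathcal Y_i^2$. At most $h$ rows are exposed, so Lemma \ref{lem:lev} and (\ref{eq:par}) give
\begin{align}\label{eq:rowsum}
\sum_{i\text{ exposed}}\ \sum_j(\bar p_{ij}+\epsilon)^r\prec\cB+hn\epsilon^r=2\cB.
\end{align}
Apply Cauchy--Schwarz first in $j$ and then in $i'\neq i$. Rows that are not yet exposed have $p_\omega\leq\bar p_\omega$, so by (\ref{eq:u}) and Lemma \ref{lem:lev},
\begin{align*}
\frac1n\Big(\sum_\omega\mathrm{err}_\omega\Big)^2\prec\sum_j\delta_{ij}^{2r}+\epsilon\sum_{i'\neq i}\sum_j\delta_{i'j}^{2r}\prec\sum_j(\bar p_{ij}+\epsilon)^r+\epsilon\cB.
\end{align*}
By (\ref{eq:rowsum}) and $h\epsilon=T$, these terms contribute $O_\prec(T\cB)$ in total.

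If $r\notin\{2,4\}$, then $n^{-1}\mathcal Y_i^2\prec\epsilon^{-1}\sum_j\delta_{ij}^{2r}$, and the total is $O_\prec(\cB/\epsilon)$. If $r=2$, then $n^{-1}\mathcal Y_i^2\prec1$ by Lemma \ref{lem:good}(b). The total is $O_\prec(h)$, and $h\leq h^2=\cB$.

Let $r=4$. The terms $\Phi'(\rho)N_{1,i}\prec1$ contribute $O_\prec(h/n)$, and $h/n\leq h^2/n=\cB^{1/2}$. For $N_{3,i}$ we use cancellation. Fix any upper row $i$ and let
\begin{align*}
F(G)=(a/b)^3\sum_j\kappa_{ij}(G_{ij}^3-3G_{ij}).
\end{align*}
Given $\sG_k$, we have $G_\omega\sim\mathcal N((Q_kG)_\omega,1-p_{k,\omega})$. Therefore
\begin{align*}
\E[F|\sG_{\tau_i}]=N_{3,i},\qquad\E[\partial_{ij}F|\sG_{\tau_i}]=3(a/b)\kappa_{ij}\big(g_{\tau_i,ij}^2-q_{\tau_i,ij}\big).
\end{align*}
The martingale $\E[F|\sG_k]$ starts at zero. Given $\sG_{k-1}$, it is a function of the Gaussian variable $\Pi_kG$, with gradient $\Pi_k\E[\nabla F|\sG_k]$. Apply the Poincar\'e inequality to each increment, and then use Jensen's inequality and the orthogonality of the $\Pi_k$:
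\begin{align*}
\E N_{3,i}^2\leq\E\sum_{k\leq\tau_i}\big\lVert\Pi_k\E[\nabla F|\sG_k]\big\rVert^2\leq\E\big\lVert\E[\nabla F|\sG_{\tau_i}]\big\rVert^2.
\end{align*}
Sum over all $i\in[m]$. By Lemma \ref{lem:good}(b), Cauchy--Schwarz and Lemma \ref{lem:lev},
\begin{align*}
\frac1n\sum_{i\in[m]}\E N_{3,i}^2\prec\frac1n\,\E\sum_{i\in[m]}\sum_j(\bar p_{ij}+1/n)^2\prec\frac{(mn\cB)^{1/2}}{n}\prec\cB^{1/2}.
\end{align*}
In each case the total is $O_\prec(\cD)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two bounds follow from (\ref{eq:chain}) and Propositions \ref{prop:ord}, \ref{prop:halt} and \ref{prop:exp}. If the exploration does not halt, the final $\cV$ contains the columns of $V_0$ and every $X^\top u_t=A^\top J^\top u_t$. Each $v\in\cV$ satisfies $\abs{v_j}\leq(\lambda_j')^{1/2}\norm{v}$, so (\ref{eq:halt}) gives (\ref{eq:deloc}).
\end{proof}

\section{Proofs for Sections \ref{sec:gd} and \ref{sec:mf}}\label{sec:pf2}

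\subsection{Proof of Theorem \ref{thm:gd}}

\begin{lemma}\label{lem:heat}
Let $\mathfrak f$ be a regular density that matches $r$ moments. Fix $c\in(0,1)$ and let $\sigma^2=n^{-c}$. For all large $n$, there is a random variable $W$ that matches $r$ moments and satisfies $\abs{W}\leq\log^2n$, such that the law of $\sqrt{1-\sigma^2}\,W+\sigma G$ is within total variation distance $n^{-4}$ of $\mathfrak f$. Here $G\sim\mathcal N(0,1)$ is independent of $W$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\mathfrak f$ and $c$. Let $\mathcal Lf=f''+(xf)'$. The semigroup $e^{s\mathcal L}$ maps the law of $W$ to the law of $e^{-s}W+\sqrt{1-e^{-2s}}\,G$, and it contracts the total variation norm. With $N=\lceil6/c\rceil$, put $\mathfrak f_s=\sum_{l<N}(-s\mathcal L)^l\mathfrak f/l!$. Then
\begin{align*}
\frac d{ds}e^{s\mathcal L}\mathfrak f_s=\frac{(-s)^{N-1}}{(N-1)!}\,e^{s\mathcal L}\mathcal L^N\mathfrak f.
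\end{align*}
Choose $s\leq\sigma^2$ with $1-e^{-2s}=\sigma^2$. It follows that $\norm{e^{s\mathcal L}\mathfrak f_s-\mathfrak f}_{L^1}\leq s^N\norm{\mathcal L^N\mathfrak f}_{L^1}\leq Cn^{-6}$.

The adjoint of $\mathcal L$ maps polynomials of degree at most $r$ to polynomials of degree at most $r$ with Gaussian mean zero. So $\mathfrak f_s$ has the Gaussian moments of orders $0,\dots,r$. By regularity, $\abs{\mathfrak f_s-\mathfrak f}\leq Cs(1+\abs{x})^C\mathfrak f$. Hence for large $n$ we have $\mathfrak f_s\geq0$ on $[-\log^2n,\log^2n]$, and the integral of $(1+\abs{x})^r\abs{\mathfrak f_s}$ outside this interval is at most $n^{-6}$. Apply Lemma \ref{lem:repair} to the restriction of $\mathfrak f_s$ to the interval, and let $W$ have the resulting law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Let $V_0$ be an orthonormal basis of $\spn(\mu_\ast,\mu^{(0)})$. Then $XV_0$ determines $X\mu_\ast$, $Y$ and $X\mu^{(0)}$. We have $\mu^{(t)}=\mu^{(0)}-X^\top\bar u_t$, where $\bar u_t=m^{-1}\sum_{s\leq t}\eta_{s-1}u_s$. So $X\mu^{(t)}=X\mu^{(0)}-XX^\top\bar u_t$, and the residuals are the queries of a Gram procedure. The overlaps in (\ref{def:summary}) are determined by $\iprod{\bar u_t}{X\mu_\ast}$, $\iprod{\bar u_t}{X\mu^{(0)}}$ and $\iprod{\bar u_t}{XX^\top\bar u_s}$. Thus $\sS_T$ is a function of the transcript.

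Take $\Lambda=n^c$, and replace $T$ by $T\vee2$. Then (A2) and (A3) hold. By Lemma \ref{lem:heat}, $X$ is within total variation distance $mn\cdot n^{-4}\leq1/n$ of a design that satisfies (A1). The bound in Corollary \ref{cor:main}(1) is $O(n^{Cc-6\delta/7})$, and the bound in Corollary \ref{cor:main}(2) is $O(n^{Cc-r\delta/4})$. Choose $c$ small.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nec}}
Here $\mu^{(1)}-\mu^{(0)}=X_1/n$, so $\sS_1(X)$ determines both $X\mu_\ast$ and $\norm{X_1}^2$. By Lyapunov's central limit theorem,
\begin{align*}
\frac1{\sqrt n}\sum_{i\in[n]}\iprod{X_i}{\mu_\ast}^3\Rightarrow\mathcal N(\E X_{11}^3,15),\qquad\frac{\norm{X_1}^2-n}{\sqrt n}\Rightarrow\mathcal N(0,\E X_{11}^4-1).
\end{align*}
At least one of these limits differs from its Gaussian counterpart. \qed

\subsection{Proof of Theorem \ref{thm:mf}}
We may assume $T^7\leq n$. Consider the Gram procedure with queries $f_1,\dots,f_T$. As in Lemma \ref{lem:record},
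\begin{align*}
Xv_t=R_tf_t+z_t,\qquad z_t\perp f_1,\dots,f_t.
\end{align*}
Here $R_t$ is the norm of the component of $X^\top f_t$ orthogonal to $v_{-1},\dots,v_{t-1}$, and $z_t=Xv_t$ for $t\leq0$. The transcript determines the Gram matrix of $(V_0,X^\top f_1,\dots,X^\top f_T)$ and the image of these vectors under $X$. So it determines all $R_t$ and $z_t$. Under the Gaussian design, given the past, $R_t\sim\chi_{n-t-1}$ and $z_t$ is independent of $R_t$ and standard Gaussian on the orthogonal complement of $f_1,\dots,f_t$.

Independently of everything else, draw $\mathsf g_t'\sim\mathcal N(0,I_m)$ and a uniform unit vector $\mathsf U_t\in\R^{n-t-1}$. Put
\begin{align*}
\tilde{\mathsf g}_t=z_t+\proj_{\spn(f_1,\dots,f_t)}\mathsf g_t'\ \ (t\geq-1),\qquad\tilde{\mathsf y}_t=R_t\mathsf U_t\ \ (t\geq1).
\end{align*}
Under the Gaussian design, these vectors together form a standard Gaussian vector. If the transcript has law $\widetilde P$, their relative entropy with respect to that law is at most $\Lambda^Cn\Delta^2$, by Corollary \ref{cor:main}(3). Talagrand's inequality then gives a coupling with a standard Gaussian family $(\mathsf g_t,\mathsf y_t)$ such that
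\begin{align*}
\E\sum_t\norm{\tilde{\mathsf g}_t-\mathsf g_t}^2+\E\sum_t\norm{\tilde{\mathsf y}_t-\mathsf y_t}^2\leq2\Lambda^Cn\Delta^2.
\end{align*}
Further, $\E\norm{\tilde{\mathsf g}_t-z_t}^2\leq T$, $\ \abs{R_t-\norm{\mathsf y_t}}\leq\norm{\tilde{\mathsf y}_t-\mathsf y_t}$, and $\E(\norm{\mathsf y_t}-\sqrt n)^2\leq C$. Since $T^2\leq n\Delta^2$, the left side of (\ref{eq:mf}) has expectation at most $\Lambda^Cn\Delta^2$ under $\widetilde P$. By Markov's inequality, (\ref{eq:mf}) fails with probability at most $\Lambda^C\Delta$. Glue this coupling to a maximal coupling of $\widetilde P$ and $\Law\sT(X)$, at a further cost of $\Lambda^C\Delta$.

Finally, (\ref{eq:mf1}) and (\ref{eq:mf2}) follow from (\ref{eq:mf}) by Cauchy--Schwarz. For the latter, use $\gamma_{t,s}=\gamma_{t-1,s}-(\eta_{t-1}/m)\iprod{u_t}{Xv_s}$. \qed

\appendix

\section{Technical tools}

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. For a smooth positive density $f$, a smooth function $F$ and a probability measure $P$, we use the log-Sobolev, Poincar\'e and Talagrand inequalities \cite{BGL14,Tal96}:
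\begin{gather*}
\KL(f\gamma\|\gamma)\leq\tfrac12\int\norm{\nabla\log f}^2f\,d\gamma,\qquad\operatorname{Var}_\gamma F\leq\int\norm{\nabla F}^2d\gamma,\\
\mathcal W_2^2(P,\gamma)\leq2\KL(P\|\gamma).
\end{gather*}
Here $\mathcal W_2$ is the quadratic Wasserstein distance.

Let $\mathsf U$ be a uniform unit vector in $\R^d$ with $d\geq4$, and let $\mathsf j_1<\mathsf j_2<\cdots$ be the positive zeros of the Bessel function of order $d/2-1$. Then
\begin{align}\label{eq:bessel}
\E e^{x\iprod{\mathsf U}{e_1}}=\prod_{l\geq1}\Big(1+\frac{x^2}{\mathsf j_l^2}\Big),\qquad\mathsf j_1>\frac d2-1,\qquad\sum_{l\geq1}\mathsf j_l^{-2}=\frac1{2d}.
\end{align}
The first two facts are in \cite[\S\S3.3, 15.3, 15.41]{Wat44}. The third follows by comparing coefficients of $x^2$.

\begin{lemma}\label{lem:repair}
There is $C=C(r)$ such that the following holds for $K\geq C$ and $\delta\leq1/C$. Let $\nu$ be a nonnegative measure on $[-K,K]$ whose moments of orders $0,\dots,r$ are within $\delta$ of the Gaussian ones. Then some probability measure on $[-K,K]$ matches $r$ moments and is within $C\delta$ of $\nu$ in total variation.
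\end{lemma}

\begin{proof}
Let $\nu_0$ be the Gauss--Hermite quadrature measure with $r+1$ nodes. It has positive weights and matches $r$ moments. The Vandermonde matrix of the nodes is invertible, so there is a signed measure $\nu_1$ on the nodes such that $\nu+\nu_1$ has the Gaussian moments of orders $0,\dots,r$ and $\abs{\nu_1}\leq C'\delta\nu_0$. Take $(1-C'\delta)(\nu+\nu_1)+C'\delta\nu_0$.
\end{proof}

\begin{lemma}\label{lem:site}
Let $K\geq1$, and let $\nu$ be a probability measure on $[-K,K]$ that matches $r$ moments. Let $\kappa$ be its $(r+1)$-th moment minus the Gaussian one. Fix $x_0\in[-K,K]$ and $0<\delta\leq1/K$. Suppose that $\ell(x_0)=0$ and that, on $[-K,K]$,
\begin{align*}
\abs{\ell^{(s)}}\leq\delta^s\ \ (s\in[r+1]),\qquad\abs{\psi^{(s)}}\leq2\delta^s\ \ (s\in[0:r+1]).
\end{align*}
Then $\varphi(x)=(c_0+c_1(x-x_0))\psi(x)$ satisfies
\begin{align*}
\bigg\lvert\frac{\int[(x-\ell')\varphi-\varphi']e^\ell\,d\nu}{\int e^\ell\,d\nu}-\frac{\kappa c_1}{(r-1)!}(\psi e^\ell)^{(r-1)}(x_0)\bigg\rvert\leq CK^{r+2}(\abs{c_0}+\abs{c_1})\delta^r.
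\end{align*}
\end{lemma}

\begin{proof}
With $\Psi=\varphi e^\ell$, the numerator equals $\int(x\Psi-\Psi')\,d\nu$. Since $\abs{\ell}\leq2K\delta\leq2$, we have $\abs{(\psi e^\ell)^{(s)}}\leq C\delta^s$ for $s\in[0:r+1]$. Hence
\begin{align*}
\Psi^{(r)}(x_0)=rc_1(\psi e^\ell)^{(r-1)}(x_0)+O(\abs{c_0}\delta^r),\qquad\abs{\Psi^{(r+1)}}\leq C(\abs{c_0}+\abs{c_1})\delta^r.
\end{align*}
Let $\Psi_r$ be the Taylor polynomial of $\Psi$ of degree $r$ at $x_0$. The polynomial $x\Psi_r-\Psi_r'$ has degree at most $r+1$ and Gaussian mean zero. Its $\nu$-integral is therefore $\kappa\Psi^{(r)}(x_0)/r!$. The Taylor remainder contributes at most $CK^{r+2}\sup\abs{\Psi^{(r+1)}}$. Finally, $\abs{\kappa}\leq CK^{r+1}$, and the denominator is $1+O(K\delta)$ and at least $e^{-2}$.
\end{proof}

\end{document}
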